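# Minimax-Optimal Replanning under Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a robot that repeatedly chooses one of $K$ trajectories, each with $L$ segments, in a field drawn from a Gaussian process. Sun et al. proposed an optimistic planner for this problem and showed that it has no regret. We determine the best possible worst-case regret. Let $N=LT$, where $T$ is the number of rounds. For the squared exponential kernel in dimension $d$, noise level $\sigma$ and $l$-Lipschitz rewards, it is

$$(1+o(1))\;l\sigma\sqrt{\frac{2N}{(d+1)!}\,\frac{(\log N)^{d+1}}{(\log\log N)^d}\,\min\{\log K,\;d\log\log N\}}$$

when $K$ tends to infinity with $T$, at any speed. For bounded $K$ the expression is correct up to a constant factor. An optimistic planner that does not know $T$ attains this regret. The lower bound holds even when the trajectories and rewards depend only on the robot's current state. We also obtain the optimal order for the linear kernel.

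## I. INTRODUCTION

A vehicle moving through wind or current learns about the field only where it travels. Each replanning decision therefore determines both the present reward and the data available later. We ask how much reward must be lost, in the worst case, because the field is unknown.

Sun et al. [1] model the field by a Gaussian process (GP) and choose the library trajectory with the largest upper confidence bound (UCB). For a fixed noise level, their argument bounds the cumulative regret, with probability $1-\delta$, by

$$O\Big(lL\sqrt{T\gamma_N\log(KN/\delta)}\Big),\tag{1}$$

where $\gamma_N$ is the maximum information gain. Their main theorem specializes this bound to the linear and squared exponential kernels.

We replace that theorem by matching upper and lower bounds for both kernels. For the squared exponential kernel, the improvement over (1) is a factor of order $\sqrt{L\log(KN)/\log K_*}$, where $K_*=\min\{K,(\log N)^d\}$. For growing libraries we also identify the leading constant, which depends on neither the lengthscale nor the domain.

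Most of the work lies in the lower bound. A hard environment must offer many nearly uncorrelated destinations of equal uncertainty in almost every round, whatever the robot has chosen before. It must also keep their expected rewards balanced without seeing the robot's measurements. We construct an environment that does both.

## II. RELATED WORK

The result draws on three lines of research.

**Replanning in uncertain fields:** Trajectory libraries [2] and GP models of travel cost [3] lead to the formulation of [1]. We keep its observation model and its notion of regret.

**Gaussian process bandits:** Bound (1) descends from GP-UCB [4], which was extended to contexts in [5]. The closest results for changing action sets with several observations per action are those of Nika et al. [6] and Sandberg et al. [7]. In the worst case they have the same dependence on $L$ and $T$ as (1).

Individual factors in (1) have been improved when the action set is fixed. Randomized UCB removes $\log T$ from the expected regret on finite domains [8]. Posterior-Width UCB [9] sets its exploration coefficient from the width of the posterior and obtains, among other bounds, expected regret $O(\sqrt{T\gamma_T\log\log T})$ for the squared exponential kernel. Our index uses the same kind of width. A fixed action set also permits regret below $\sqrt{T\gamma_T}$ [10], which our lower bound excludes for replanning.

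Confidence levels that depend on the uncertainty of an action come from MOSS [11] and from Li et al. [12]. Our treatment of delayed observations uses ideas from parallel GP optimization [13], [14]. The order of $\gamma_N$ for the squared exponential kernel is known [15], [16].

**Lower bounds:** Li et al. [12] prove an $\Omega(\sqrt{dT\log T\log K})$ bound for linear contextual bandits by lengthening the actions as the learner's uncertainty shrinks. Our construction also holds the uncertainty constant, and our linear lower bound is a Bayesian counterpart of theirs. Jin [17] studies linear menus that may depend on the unknown parameter. Ma and Scarlett [18] prove $\Omega(\sqrt{T\gamma_T/\log T})$ for the worst function in a kernel ball. These results do not give lower bounds under the GP prior, and we know of no earlier matching bound for the model of [1].

## III. PRELIMINARIES

Let $\mathbb X\subset\mathbb R^d$ be compact and let $g\sim\mathrm{GP}(0,\kappa)$, where $\kappa\not\equiv0$ and $\kappa(x,x)\le1$. An observation at $x$ is $g(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise.

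In round $t$ the robot is at $x_t$ and is shown $K\ge2$ trajectories. Trajectory $k$ has waypoints $x_{t,0}^k=x_t,x_{t,1}^k,\dots,x_{t,L}^k$ and a reward function $f_{t,k}:\mathbb R^{L+1}\to\mathbb R$ that is $l$-Lipschitz in the $\ell_1$ norm. The robot chooses $I_t$, and we write $x_{t,j}=x_{t,j}^{I_t}$. It observes the field at $x_{t,0},\dots,x_{t,L-1}$ and moves to $x_{t+1}=x_{t,L}$.

An *environment* is an initial state and a rule producing the waypoints and reward functions from past choices and observations. It is *stationary* if they depend on $x_t$ alone.

Let $\mu_t,\sigma_t$ be the posterior mean and standard deviation after round $t$. Let $\mathcal F_t$ contain everything known just after $I_t$ is chosen. Given $\mathcal F_t$, the error $e_t=g-\mu_{t-1}$ is a centered GP with the posterior covariance.

A *design* $S$ is a finite multiset of observation points. It determines a posterior covariance $\mathrm{cov}_S$, a standard deviation $\sigma_S$, and an information gain $\mathcal I(S)=\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K_S)$, where $\mathbf K_S$ is the Gram matrix. Adding a point $z$ lowers $\mathrm{cov}_S(x,x')$ and raises $\mathcal I(S)$ by, respectively,

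$$\frac{\mathrm{cov}_S(x,z)\,\mathrm{cov}_S(z,x')}{\sigma^2+\sigma_S^2(z)}\qquad\text{and}\qquad\frac12\log\Big(1+\frac{\sigma_S^2(z)}{\sigma^2}\Big).\tag{2}$$

Thus $\gamma_N=\sup_{|S|\le N}\mathcal I(S)$ is nondecreasing and subadditive. We also define the width

$$\omega_N=\sup_{|S|\le N}\ \sup_{F\subset\mathbb X\text{ finite}}\ \mathbb E\max_{x\in F}\frac{|e_S(x)|}{\sigma_S(x)},\qquad e_S\sim\mathrm{GP}(0,\mathrm{cov}_S),$$

with $0/0=0$.

We use two standard facts about a centered Gaussian vector $(Z_1,\dots,Z_k)$ [19], [20].

- **(G1)** If all variances are at most $s^2$, then $\mathbb E\max|Z_i|\le s\sqrt{2\log2k}$ and $\mathrm{Var}(\max Z_i)\le s^2$. Moreover, $\max|Z_i|$ exceeds its mean by more than $sy$ with probability at most $e^{-y^2/2}$, for $y\ge 0$.
- **(G2)** (Sudakov–Fernique) If $\mathbb E(Z_i-Z_j)^2\ge2s^2$ for $i\ne j$, then $\mathbb E\max Z_i\ge s\chi_k$. Here $\chi_k$ is the expected maximum of $k$ independent standard normals. It satisfies $\chi_k=\Theta(\sqrt{\log k})$ and $\chi_k\sim\sqrt{2\log k}$.

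## IV. ALGORITHM

The planner differs from that of [1] in its confidence multiplier, which now varies between waypoints. Put

$$\Gamma_t=\gamma_{Lt+1},\qquad \epsilon_t^2=\frac{\sigma^2\Gamma_t}{Lt},\qquad w_t=\min\{\sqrt{2\log2K},\ \omega_{Lt}\},$$

and, for $\delta\in(0,1)$, define the bonus

$$u_t(x)=\sigma_{t-1}(x)\left(w_t+\sqrt{2\log\frac{1+\sigma_{t-1}^2(x)/\epsilon_t^2}{\delta}}\right).$$

> **Algorithm 1.** For $t=1,2,\dots$:
> 1. For each $k$, compute $b_k=f_{t,k}(\{\mu_{t-1}(x_{t,j}^k)\}_{j=0}^L)+l\sum_{j=1}^Lu_t(x_{t,j}^k)$.
> 2. Execute a trajectory $I_t\in\arg\max_kb_k$.
> 3. Update the posterior with the $L$ new observations.

The parameters need not be computed exactly. Any nondecreasing upper bound may replace $w_t$, and changing $\epsilon_t$ by a bounded factor affects only the constant $C$ below.

### A. Analysis

As in [1], the robot is compared with the best trajectory at each state it visits. Write $F_{t,k}=f_{t,k}(\{g(x_{t,j}^k)\}_{j=0}^L)$ and define

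$$r_t=\max_kF_{t,k}-F_{t,I_t},\qquad R_T=\sum_{t=1}^Tr_t,\qquad R_T^*=\inf_{\text{policies}}\ \sup_{\text{environments}}\mathbb ER_T.$$

Our confidence bounds are allowed to fail. The first lemma controls the size of the failures.

**Lemma 1.** *The shortfall $\Delta_{t,j}=\max_k\big(|e_t(x_{t,j}^k)|-u_t(x_{t,j}^k)\big)_+$ satisfies $\mathbb E\Delta_{t,j}\le4\delta\epsilon_t$.*

The proof is in Appendix A. The second lemma accounts for committing to a whole trajectory before observing any of it. Throughout, $N=LT$.

**Lemma 2.** *Let $s_{t,j}=\sigma_{t-1}(x_{t,j})$. On every run there is a set $\mathcal E$ of at most $2\Gamma_T$ rounds such that*

$$\sum_{t\notin\mathcal E}\sum_{j=0}^Ls_{t,j}^2\le30\sigma^2\Gamma_T,\qquad\sum_{t\notin\mathcal E}\sum_{j=1}^Ls_{t,j}\le\sigma\sqrt{2N\Gamma_T}+6\sigma L\Gamma_T.$$

*Proof.* List the visited points as $z_0,\dots,z_N$, so that $x_{t,j}=z_{(t-1)L+j}$. Let $\iota_i$ be the information gained by adding $z_i$ to its predecessors, and put $U_t=\sum_{j=0}^L\iota_{(t-1)L+j}$. Then $\sum_i\iota_i\le\Gamma_T$ and $\sum_tU_t\le2\Gamma_T$. Take $\mathcal E=\{t:U_t>1\}$.

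By (2), adding $z_i$ divides any variance by at most $e^{2\iota_i}$. The variance at $z_i$ just before it is added is $\sigma^2(e^{2\iota_i}-1)\le2\sigma^2\iota_ie^{2\iota_i}$. Hence, for $i=(t-1)L+j$,

$$s_{t,j}^2\le2\sigma^2\iota_i\,e^{2U_t}.$$

Summing over $t\notin\mathcal E$ gives the first bound, since $4e^2<30$. For these rounds $e^{U_t}\le1+2U_t$ and $\iota_i\le1$, so $s_{t,j}\le\sigma\sqrt{2\iota_i}+3\sigma U_t$. Each $i$ occurs at most once when $j\ge1$, and Cauchy–Schwarz gives the second bound. ∎

Next we bound the two kernel-dependent quantities, keeping their constants. Define

$$G=\frac{(\log N)^{d+1}}{2\,(d+1)!\,(\log\log N)^d}.$$

**Lemma 3.** *For $\kappa(x,x')=e^{-c\|x-x'\|^2}$, we have $\gamma_{N+1}\le(1+o(1))G$ and $\omega_N\le(1+o(1))\sqrt{2d\log\log N}$.*

The proof is in Appendix B. In asymptotic statements $T\to\infty$, while $d,c,\sigma,\delta$ and $\mathbb X$ are fixed. Both $K$ and $L$ may depend on $T$, subject to $L\le T^a$ for a fixed $a\in[0,1)$.

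**Theorem 4.**

*(a) For every kernel, every environment and all $K,L,T$, Algorithm 1 satisfies*

$$R_T\le l\sigma\sqrt{2N\Gamma_T}\,\Big(w_T+C\sqrt{\log(2/\delta)}\Big)+Cl(1+\sigma)L\Gamma_T\big(w_T+\sqrt\Lambda\big)\tag{3}$$

*both in expectation and with probability at least $1-\delta$. Here $C$ is universal and $\Lambda=\log(2N(1+\epsilon_T^{-2})/\delta)$.*

*(b) Let $\kappa(x,x')=e^{-c\|x-x'\|^2}$ and let $\mathbb X$ have nonempty interior. Put*

$$K_*=\min\{K,(\log N)^d\},\qquad\Phi_T=2l\sigma\sqrt{NG\log K_*}.$$

*Then $R_T^*=\Theta(\Phi_T)$, and the right side of (3) is $O(\Phi_T)$. If $K\to\infty$, then*

$$R_T^*=(1+o(1))\,\Phi_T.$$

*In that case the right side of (3) is at most $(1+o(1))\Phi_T$, and there are environments in which every policy has $R_T\ge(1-o(1))\Phi_T$ with probability $1-o(1)$.*

*(c) Let $\kappa(x,x')=x^\top x'$ on the unit ball. For large $T$, both $R_T^*$ and the right side of (3) with $\delta=1/2$ are within universal constant factors of*

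$$l\sigma\sqrt{dN\log N\,\min\{\log K,d\}}.$$

*The lower bounds in (b) and (c) are attained by stationary environments with affine rewards.*

*Proof sketch.* Complete proofs are in Appendices C–F. The upper bounds combine Lemmas 1–3.

For the lower bound in (b), we offer only destinations whose posterior standard deviation is $\epsilon\approx\sigma\sqrt{2G/N}$. Information then accumulates too slowly to exhaust the uncertainty. The destinations lie in about $(\log N/\log\log N)^d$ tiny cubes, which together carry almost all the information about $g$ although each has bounded effective dimension. A measurement correlated with many destinations reduces the uncertainty in many cubes at once, so strong correlation can persist for only $o(T)$ rounds. In the other rounds, a toll that rises with each visit makes the robot spread its choices, and it loses about $lL\epsilon\sqrt{2\log K_*}$ per round. ∎

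For bounded $K$, the leading term of (3) is necessary for a much wider class of kernels, even if nothing reacts to the robot.

**Proposition 5.** *Let $\mathbb X$ be connected, $\kappa$ continuous and $T\ge4$. Suppose that $\gamma_N\ge\max\{8,\log(1+N\kappa(z,z)/\sigma^2)\}$ for some $z\in\mathbb X$. Then there are waypoints and reward functions, all fixed in advance, for which every policy has $\mathbb ER_T\ge c_0l\sigma\sqrt{N\gamma_N}$, with $c_0>0$ universal.*

For large $N$ this covers the linear kernel (take $z=0$) and the squared exponential kernel (by [16]). Theorem 3 of [1] displays a rate $R_T/T=O(\mathrm{polylog}(LT)/T)$. If $R_T$ is cumulative, as in the proof given there, Proposition 5 shows that this rate cannot hold in expectation, and Theorem 4(b) rules it out with high probability for growing libraries. That proof supports (1), which is why we compare with (1).

## V. CASE STUDY: NAVIGATION IN THE PLANE

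Consider a scalar field on a planar region with the squared exponential kernel. Once the library has $(\log N)^2$ trajectories, Theorem 4 gives

$$R_T^*\sim l\sigma\sqrt{\frac{2N(\log N)^3}{3\log\log N}}.$$

Enlarging the library further has no first-order cost.

For travel-time rewards, $l$ is proportional to the segment length. Dividing trajectories of fixed length into $L$ segments therefore gives $l\propto1/L$. Bound (1) then shows no benefit from denser sensing, whereas the optimal regret falls as $L^{-1/2}$, up to logarithmic factors.

## VI. CONCLUSION

An optimistic planner with waypoint-dependent confidence levels has optimal worst-case regret order for both kernels of [1]. For the squared exponential kernel and growing libraries, its leading constant is optimal too. We have not identified the constant for bounded $K$. The hard environments depend on $T$ and obey no kinematic constraints, so a particular vehicle's library may admit smaller regret.

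## APPENDIX

### A. Proof of Lemma 1

Condition on $\mathcal F_t$ and put

$$Y=\Big(\max_k\frac{|e_t(x_{t,j}^k)|}{\sigma_{t-1}(x_{t,j}^k)}-w_t\Big)_+,\qquad W=\big(Y^2-2\log(1/\delta)\big)_+.$$

The maximum has mean at most $w_t$. By (G1), $\Pr(W>v)\le\delta e^{-v/2}$ for $v\ge0$.

The shortfall at a waypoint with standard deviation $s$ is at most

$$s\Big(Y-\sqrt{2\log\big((1+s^2/\epsilon_t^2)/\delta\big)}\Big)_+.$$

If this is positive, then $2\log(1+s^2/\epsilon_t^2)<W$, so $s\le\epsilon_te^{W/4}$. The second factor is at most $\sqrt W$. Therefore

$$\mathbb E\Delta_{t,j}\le\epsilon_t\,\mathbb E\big[\sqrt We^{W/4}\big]\le\frac{\delta\epsilon_t}2\int_0^\infty\sqrt v\,e^{-v/4}dv=2\sqrt\pi\,\delta\epsilon_t.\qquad∎$$

### B. Proof of Lemma 3

**Features.** Put $\lambda=\log N$ and $n=\lceil\lambda/\log\lambda\rceil$. Then $e^{O(n)}=N^{o(1)}$ and $2G\sim\lambda n^d/(d+1)!$. Stirling's formula gives $\log k!=(k/n)\lambda+o(\lambda)$ uniformly for $k\le6n$. A Riemann sum then gives, for fixed $s\in(0,1]$,

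$$\sum_{k=0}^n\binom{k+d-1}{d-1}(s\lambda-\log k!)_+\sim\lambda n^d\int_0^s\frac{v^{d-1}(s-v)}{(d-1)!}dv\sim2s^{d+1}G.\tag{4}$$

Define $\phi(x)\in\mathcal H=\ell^2(\mathbb N^d)$ by $\phi_\alpha(x)=e^{-c\|x\|^2}x^\alpha\sqrt{(2c)^{|\alpha|}/\alpha!}$. Then $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$. Let $\mathcal H_k$ be spanned by the coordinates with $|\alpha|\le k$, and let $\Pi_k$ project onto it. Taylor's theorem gives

$$\|\phi(x)-\Pi_k\phi(x)\|^2\le(2c\|x\|^2)^{k+1}/(k+1)!.\tag{5}$$

With $A_S=\mathbf I+\sigma^{-2}\sum_{x\in S}\phi(x)\otimes\phi(x)$, we have

$$\mathrm{cov}_S(x,x')=\langle\phi(x),A_S^{-1}\phi(x')\rangle,\qquad2\mathcal I(S)=\log\det A_S.$$

**Information gain.** Let $|S|\le N+1$. Hadamard's inequality gives

$$2\mathcal I(S)\le\sum_\alpha\log\Big(1+\sigma^{-2}\sum_{x\in S}\phi_\alpha(x)^2\Big).$$

By (5), the terms with $|\alpha|>2n$ total at most $N^{-1+o(1)}$. A term of degree $k\le2n$ is at most $(\lambda-\log k!)_++o(\lambda)$, because $\phi_\alpha(x)^2\le(2c\|x\|^2)^k/k!$. The $o(\lambda)$ errors and the degrees in $(n,2n]$ contribute $o(G)$. Now apply (4) with $s=1$.

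**Width.** Let $|S|\le N$. Let $\psi(x)$ and $\tilde\psi(x)$ be the unit vectors in the directions of $A_S^{-1/2}\phi(x)$ and $A_S^{-1/2}\Pi_{5n}\phi(x)$. The process $e_S/\sigma_S$ has covariance $\langle\psi(x),\psi(x')\rangle$.

We have $\sigma_S^2\ge(1+N/\sigma^2)^{-1}$. Together with (5) and the Lipschitz continuity of $\phi$, this gives, for large $N$,

$$\|\psi(x)-\tilde\psi(x)\|\le\frac1{4N},\qquad\|\psi(x)-\psi(x')\|\le C_1\sqrt N\|x-x'\|.$$

The constants $C_i$ depend only on the fixed parameters. We claim that, for $0<\rho\le1$, a $\rho$-separated subset of $\psi(\mathbb X)$ has at most

$$P(\rho)=(C_2\lambda/\rho^2)^d$$

points. For $\rho<1/N$ this follows from the Lipschitz bound. For $\rho\ge1/N$ we use Dudley's random separation argument [21].

Take $P$ separated points. The corresponding vectors $\tilde\psi$ are $\rho/2$-separated, so a uniformly random hyperplane through the origin of their span separates a given pair with probability at least $\rho/(2\pi)$. By a union bound, some family of $q=\lceil4\pi\rho^{-1}\log P\rceil+d$ hyperplanes strictly separates all pairs.

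The side of a hyperplane on which $\tilde\psi(x)$ lies is the sign of a polynomial in $x$ of degree at most $5n$. Warren's theorem [22] states that $q\ge d$ polynomials of degree at most $D$ in $d$ variables realize at most $(4eDq/d)^d$ strict sign patterns. Hence $P^{1/d}\le C_3(n/\rho)(1+\log P)$. It follows that $P^{1/d}\le C_4(n/\rho)\log(n/\rho)\le C_2\lambda/\rho^2$, proving the claim.

Finally, chain over nets of radii $\rho_i=2^{-i}/\log\lambda$. By (G1),

$$\omega_N\le\sqrt{2\log2P(\rho_0)}+\sum_{i\ge0}\rho_i\sqrt{2\log2P(\rho_{i+1})}=\sqrt{2d\log\lambda}+o(1).\qquad∎$$

### C. Proof of Theorem 4: upper bounds

Lipschitz continuity gives, for every $k$,

$$F_{t,k}\le b_k+l|e_t(x_t)|+l\sum_{j=1}^L\Delta_{t,j},\qquad b_{I_t}\le F_{t,I_t}+l\sum_{j=0}^L|e_t(x_{t,j})|+l\sum_{j=1}^Lu_t(x_{t,j}).$$

Since $b_k\le b_{I_t}$,

$$\frac{R_T}l\le\sum_t\sum_{j=1}^Lu_t(x_{t,j})+\sum_t\sum_{j=1}^L\Delta_{t,j}+2\sum_t\sum_{j=0}^L|e_t(x_{t,j})|.$$

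We bound the three sums, writing $\Gamma=\Gamma_T$.

**Bonuses.** Subadditivity gives $\Gamma\le\lceil T/t\rceil\Gamma_t$, so $\epsilon_t^2\ge\epsilon_T^2/2$. Consequently

$$u_t(x_{t,j})\le\big(w_T+\sqrt{2\log(1/\delta)}\big)s_{t,j}+2s_{t,j}^2/\epsilon_T.$$

By Lemma 2, the rounds outside $\mathcal E$ contribute at most

$$\big(w_T+\sqrt{2\log(1/\delta)}\big)\big(\sigma\sqrt{2N\Gamma}+6\sigma L\Gamma\big)+60\sigma\sqrt{N\Gamma}.$$

As $s_{t,j}\le1$, the rounds in $\mathcal E$ contribute at most $2L\Gamma(w_T+\sqrt{2\Lambda})$.

**Shortfalls.** By Lemma 1, their sum has mean at most $4\delta L\sum_t\epsilon_t\le8\delta\sigma\sqrt{N\Gamma}$. It is therefore at most $24\sigma\sqrt{N\Gamma}$ with probability at least $1-\delta/3$.

**Errors.** Write $e_t(x_{t,j})=s_{t,j}\zeta_{t,j}$. Each $\zeta_{t,j}$ is conditionally standard normal or zero, so $\mathbb Ee^{\zeta_{t,j}^2/4}\le\sqrt2$. There are at most $2N$ of these variables. Let $\bar\zeta^2$ and $\zeta_*^2$ be the average and the maximum of their squares. Lemma 2 gives

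$$\sum_{t,j}|e_t(x_{t,j})|\le\sigma\sqrt{60N\Gamma}\,\bar\zeta+4L\Gamma\zeta_*.$$

By convexity $\mathbb Ee^{\bar\zeta^2/4}\le\sqrt2$, and clearly $\mathbb Ee^{\zeta_*^2/4}\le2\sqrt2N$. Thus $\bar\zeta^2\le4\log(3\sqrt2/\delta)$ and $\zeta_*^2\le4\log(6\sqrt2N/\delta)$. Each of these bounds holds in expectation and with probability at least $1-\delta/3$.

Adding the three estimates proves (3).

For the two kernels, $\Gamma$ and $\Lambda$ are polylogarithmic in $N$. Since $L\le T^a$, the second term of (3) is negligible compared with the claimed rates. Lemma 3 gives $w_T\le(1+o(1))\sqrt{2\log2K_*}$ and hence the upper bounds in (b). For (c), use $\Gamma\le\frac d2\log(1+(N+1)/\sigma^2)$ and $\omega_N\le\mathbb E\|\mathcal N(0,\mathbf I_d)\|\le\sqrt d$. ∎

### D. Tolls and stationary environments

For both kernels, $g$ is continuous and $\mathbb E\sup|g|<\infty$. In the squared exponential case this follows from $\sum_\alpha\sup_{\mathbb X}|\phi_\alpha|<\infty$.

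A trajectory *goes to* $y$ if its waypoints $1,\dots,L$ all equal $y$. Unless stated otherwise its reward is $l\sum_{j=1}^Lv_j$. Take parameters

$$\epsilon^2=N^{-1+o(1)},\qquad\eta=\epsilon/\log N,\qquad\tau=\lceil T^{(3+a)/4}\rceil,$$

a fixed $\rho\in(0,1]$, and an integer $K'=N^{o(1)}$ with $2\le K'\le K$.

A *toll block* consists of $\tau$ consecutive rounds in which the trajectories go to destinations $y_1,\dots,y_{K'}$, with duplicates if $K>K'$. At its start we require the following of the posterior:

- The standard deviation is at most $\epsilon$ at the current state and at every $y_k$.
- $\mathrm{Var}(g(y_k)-g(y_{k'}))\ge2\rho^2\epsilon^2$ for $k\ne k'$.

If $y_k$ has been chosen $n_k(t)$ times in the block before round $t$, its reward is $l\sum_{j=1}^L(v_j-\eta n_k(t))$. Raising the price of a chosen item is the device of auction algorithms [23].

**Lemma 6.** *Suppose blocks start at predetermined times and, uniformly over sequences of choices, toll blocks fill $(1-o(1))T$ rounds. Let $2\le k_0\le K'$ and $p=1-(k_0-1)/K'$. Then, uniformly over policies,*

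$$R_T\ge lN\epsilon\big[(1-o(1))\,p\rho\chi_{k_0}+\Xi\big],\qquad\mathbb E\Xi\ge-o(1),\quad\mathbb E|\Xi|\le2+o(1).$$

*Proof.* Fix a toll block, identify $I_t$ with the index of its destination, and let $\bar\mu_k$ be the posterior mean at $y_k$ at the start of the block.

*The posterior barely moves.* By (2), each covariance between destinations changes during the block by at most

$$L\tau\epsilon^4/\sigma^2=\epsilon^2T^{-(1-a)/4+o(1)}.$$

Posterior means are martingales, so the same quantity bounds $\mathbb E(\mu_{t-1}(y_k)-\bar\mu_k)^2$. Since $K'=N^{o(1)}$, the drift $D_t=\max_k|\mu_{t-1}(y_k)-\bar\mu_k|$ has $\mathbb ED_t=o(\epsilon)$.

*Many choices have competitors.* Give $y_k$ the level $\lfloor\bar\mu_k/\eta\rfloor-n_k(t)$. Choosing a destination lowers its level by one. Call a round *contested* if at least $k_0$ destinations, including the chosen one, have level at least that of the chosen one.

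Let $h_0$ be the lowest initial level, and fix a level $h\le h_0$. Each destination is chosen at level $h$ at most once. Just before the $i$-th such choice, exactly $i-1$ destinations are below $h$. The first $K'-k_0+1$ choices at level $h$ are therefore contested, and they form at least a fraction $p$ of all choices at that level.

There are at most $K'(2\max_k|\bar\mu_k|/\eta+1)$ choices above $h_0$. Since $\mathbb E\max_k|\bar\mu_k|\le\mathbb E\sup|g|$, their expected number is at most $N^{1/2+o(1)}\le\tau T^{-(1-a)/4+o(1)}$. Summing over blocks, at least $(1-o(1))pT-W$ rounds are contested, where $W\ge0$ and $\mathbb EW\le T^{1-(1-a)/4+o(1)}$.

*Contested rounds are costly.* In such a round, select an $\mathcal F_t$-measurable set $\mathcal K$ of $k_0$ destinations whose levels are at least the chosen one's. Then

$$\frac{r_t}{lL}\ge X_t-\eta-2D_t,\qquad X_t=\max_{k\in\mathcal K}e_t(y_k)-e_t(y_{I_t}).$$

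By (G2), $\mathbb E[X_t\mid\mathcal F_t]\ge(1-o(1))\rho\epsilon\chi_{k_0}$. By (G1), the conditional standard deviation of $X_t$ is at most $2\epsilon$. All other rounds have $r_t\ge0$, so the lemma holds with

$$\Xi=\frac1{T\epsilon}\sum_{t\text{ contested}}\big(X_t-\mathbb E[X_t\mid\mathcal F_t]-\eta-2D_t\big)-\frac{\chi_{k_0}W}T.\qquad∎$$

**Stationarity.** The environments below use only past choices and posterior covariances, and the latter are determined by past choices. Each environment is thus a finite tree, with waypoints in a cube or ball contained in $\mathbb X$. Move the waypoints by at most $\xi$ so that those with $j\ge1$ are all distinct and differ from the initial state. Let each trajectory start where its parent ends, and keep the reward functions. The state now identifies the node of the tree, so the environment is stationary.

In either tree, a policy is a rule mapping past choices and observed values to the next choice. Put $\varpi=\sup_{\|x-x'\|\le\xi}|g(x)-g(x')|$. Given $g$, the laws of these histories in the two trees have Kullback–Leibler divergence at most $N\varpi^2/(2\sigma^2)$. The regret of a fixed sequence of choices changes by at most $4lN\varpi$, and is bounded by a multiple of $1+\sup|g|$ independent of $\xi$. By Pinsker's inequality and dominated convergence, letting $\xi\to0$ for each $T$ preserves our lower bounds, in expectation and in probability, uniformly over policies.

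### E. Proof of Theorem 4(b): lower bound

We use the notation of Appendix B. After a translation, $[0,b]^d\subset\mathbb X$ for some $b\in(0,1]$. Fix an integer $J$ large enough that

$$\theta=(1-1/J)^{d+1}-(d+1)!/J^d-1/J>0.$$

Implicit constants may depend on $J$. Set

$$\epsilon^2=\frac{2\theta\sigma^2G}N,\quad m=\Big\lceil\frac{n+1}J\Big\rceil,\quad M=m^d,\quad r=N^{-1/(2dJ^2)},\quad B=\lceil\log n\rceil.$$

The *anchors* are the $M$ points $z\in\frac bm\{0,\dots,m-1\}^d$. Attach to each the cube $Q_z=z+[0,r]^d$. For large $N$ we have $r\le b/(2m)$. Call $Q_z$ *active* for a design $S$ if $\max_{Q_z}\sigma_S>\epsilon$.

**Step 1: each cube has bounded dimension.** By translation invariance of $\kappa$, the map $\phi(x)\mapsto\phi(z+x)$ extends to an isometry of $\mathcal H$. Let $V_z$ be the image of $\mathcal H_{4dJ^2}$. Its dimension $D$ does not depend on $N$, and (5) gives, for large $N$,

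$$\mathrm{dist}(\phi(x),V_z)\le1/N\qquad(x\in Q_z).\tag{6}$$

**Step 2: the cubes control polynomials.** Let $\|P\|_1$ be the sum of the absolute coefficients of a polynomial $P$ of degree at most $n$. We claim that

$$\|P\|_1\le r^{-dJ}e^{O(n)}\max_{\bigcup_zQ_z}|P|.\tag{7}$$

In one variable, interpolate at the $mJ\ge n+1$ nodes $bi/m+jr/J$, where $0\le i<m$ and $0\le j<J$. The product of the distances from node $(i,j)$ to the others is at least

$$(r/J)^{J-1}\Big[i!\,(m-1-i)!\,\big(\tfrac b{2m}\big)^{m-1}\Big]^J\ge(r/J)^J\big(\tfrac b{4e}\big)^{mJ}.$$

Here we used $i!(m-1-i)!\ge2^{-(m-1)}(m-1)!$ and $m!\ge(m/e)^m$. The numerator of a Lagrange polynomial has coefficient norm at most $2^{mJ}$. Each Lagrange polynomial therefore has norm at most $r^{-J}e^{O(n)}$. Tensor-product interpolation proves (7).

**Step 3: deactivating most cubes takes almost all the information.** We claim that, uniformly over designs $S$ with at most $M/B$ active cubes,

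$$\mathcal I(S)\ge\big((1-1/J)^{d+1}-o(1)\big)G.\tag{8}$$

Let $k\le n$, and let $h\in\mathcal H_k$ be orthogonal to $V_z$ for every active cube. Then

$$\langle h,\phi(x)\rangle^2\le\epsilon^2\langle h,A_Sh\rangle\qquad\text{for all }x\in\textstyle\bigcup_zQ_z.$$

On inactive cubes this is Cauchy–Schwarz. On active cubes it follows from (6) and $A_S\succeq\mathbf I$.

Write $\langle h,\phi(x)\rangle=e^{-c\|x\|^2}P(x)$. The definition of $\phi$ gives $\|h\|^2\le k!\,e^{O(n)}\|P\|_1^2$. Since $r^{-2dJ}=N^{1/J}$, inequality (7) yields

$$\langle h,A_Sh\rangle\ge\frac{N^{1-1/J-o(1)}}{k!}\,\|h\|^2.$$

This holds on a subspace of dimension at least $\binom{k+d}d-DM/B$. By the min–max principle, $A_S$ has at least that many eigenvalues of size at least $N^{1-1/J-o(1)}/k!$. All its eigenvalues are at least one. Combining these bounds over $k\le n$ gives

$$2\mathcal I(S)\ge\sum_{k=0}^n\binom{k+d-1}{d-1}\big((1-1/J)\lambda-\log k!\big)_+-o(\lambda n^d)-\frac{DM\lambda}B.$$

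The last two terms are $o(G)$, so (4) proves (8).

**Step 4: the environment.** Start at an anchor. For each anchor in turn, let all trajectories go to it for $\lceil\sigma^2/(L\epsilon^2)\rceil+1$ rounds. This takes $O(MT/G)=o(T)$ rounds. Afterwards each anchor has been observed at least $\sigma^2/\epsilon^2$ times, so its standard deviation is at most $\epsilon$. The design has rank at most $M$, so its information gain is at most

$$\tfrac M2\log(1+N/\sigma^2)=\big((d+1)!/J^d+o(1)\big)G.$$

Every later observation will be made where the standard deviation is at most $\epsilon$. By (2), these observations add at most $N\epsilon^2/(2\sigma^2)=\theta G$. The total stays below the threshold in (8). Inductively, more than $M/B$ cubes are always active.

Divide the remaining rounds into blocks of length $\tau$, and let the robot stay in place during any incomplete last block. At the start of a block, use continuity to pick in each active cube a point $y_z$ with standard deviation exactly $\epsilon$. Join two such points by an edge if their posterior covariance exceeds $\epsilon^2/J$. There are two cases.

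- If all degrees are less than $B$, the graph has an independent set of size at least $M/B^2$. Run a toll block on $K'=\min\{K,\lceil M/B^2\rceil\}$ of its points. The requirements hold with $\rho^2=1-1/J$.
- Otherwise, some point $y$ has at least $B$ neighbors. Run a *forced block*, in which every trajectory goes to $y$.

**Step 5: forced blocks are rare.** Let $\Sigma_z(S)$ be the compression of $A_S^{-1}$ to $V_z$, and put $\Psi_z(S)=-\log\det\Sigma_z(S)$. This is nondecreasing in $S$ and lies in $[0,D\log(1+N/\sigma^2)]$. Hence $\sum_z\Psi_z=O(G)$ throughout.

Consider a forced block starting from design $S$. It adds at least $s=L\tau-1$ observations at $y$. By the Sherman–Morrison formula, these subtract $\beta\otimes\beta/(\sigma^2/s+\epsilon^2)$ from $\Sigma_z$, where $\beta$ is the projection of $A_S^{-1}\phi(y)$ onto $V_z$. The determinant lemma and Cauchy–Schwarz show that, for any nonzero $v\in V_z$, the increase in $\Psi_z$ is at least

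$$\frac{\langle\beta,\Sigma_z^{-1}\beta\rangle}{\sigma^2/s+\epsilon^2}\ge\frac{\langle v,A_S^{-1}\phi(y)\rangle^2}{\langle v,A_S^{-1}v\rangle\,(\sigma^2/s+\epsilon^2)}.$$

If $y_z$ is a neighbor of $y$, take $v$ to be the projection of $\phi(y_z)$ onto $V_z$. By (6), for large $T$,

$$\langle v,A_S^{-1}v\rangle\le4\epsilon^2,\qquad\langle v,A_S^{-1}\phi(y)\rangle\ge\frac{\epsilon^2}J-\frac\epsilon N\ge\frac{\epsilon^2}{2J}.$$

Also $s\epsilon^2\le\sigma^2$. Thus $\Psi_z$ rises by at least $s\epsilon^2/(32J^2\sigma^2)=\Omega(G\tau/T)$ for each of at least $B$ cubes. There are consequently $O(T/(B\tau))$ forced blocks. On every sequence of choices they fill only $O(T/B)=o(T)$ rounds.

**Step 6: the regret.** Lemma 6 now applies. We have $lN\epsilon=l\sigma\sqrt{2\theta NG}$. Since $\log(M/B^2)\sim d\log\log N$, we also have $\log K'\sim\log K_*$.

Take $k_0=\max\{2,\lceil K'/J\rceil\}$. Then $p\ge1/2$ and $\chi_{k_0}=\Omega(\sqrt{\log K_*})$, so $\mathbb ER_T=\Omega(\Phi_T)$ for all $K\ge2$.

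If $K\to\infty$, then eventually $p\ge1-1/J$, and $\chi_{k_0}\sim\sqrt{2\log K_*}\to\infty$. The term $\Xi$ is negligible by Markov's inequality. Hence

$$R_T\ge\big(\sqrt\theta\,(1-1/J)^{3/2}-o(1)\big)\Phi_T$$

in expectation and with probability $1-o(1)$. This holds for every large fixed $J$, and $\theta\to1$ as $J\to\infty$. Letting $J$ grow sufficiently slowly with $T$ completes the proof. ∎

### F. Proof of Theorem 4(c): lower bound

Write $g(x)=\vartheta^\top x$ with $\vartheta\sim\mathcal N(0,\mathbf I_d)$, and let $\Sigma\preceq\mathbf I_d$ be the posterior covariance of $\vartheta$. Start at the origin and put $\epsilon^2=\sigma^2d\log N/(4N)$.

As long as all observations are made where the standard deviation is at most $\epsilon$, (2) gives $\frac12\log\det\Sigma^{-1}\le\frac d8\log N$. For large $N$ this is less than $\frac d4\log\epsilon^{-2}$. So $\Sigma$ has $d'=\lceil d/2\rceil$ orthonormal eigenvectors with eigenvalues at least $\epsilon^2$.

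A maximal $1$-separated subset of the unit sphere in their span has at least $e^{d'/8}$ points, because a cap $\{u:\langle u,u_0\rangle\ge1/2\}$ has normalized measure at most $e^{-d'/8}$ [24]. At the start of each block, take $K'=\min\{K,\lceil e^{d'/8}\rceil\}$ such points $u_k$ and set $y_k=\epsilon\Sigma^{-1/2}u_k$. These destinations lie in the unit ball, have standard deviation $\epsilon$, and define a toll block with $\rho^2=1/2$.

Lemma 6 with $k_0=\max\{2,\lceil K'/2\rceil\}$ gives $\mathbb ER_T=\Omega\big(lN\epsilon\sqrt{\min\{\log K,d\}}\big)$, with a universal constant for large $T$. ∎

### G. Proof of Proposition 5

All trajectories in a round will have the same waypoints, so the design is deterministic. Put $\epsilon^2=\sigma^2\gamma_N/(2N)$. Start at $z$ and remain there for $\lceil2T/\gamma_N\rceil\le T/2$ rounds. This brings the standard deviation at $z$ to at most $\epsilon$ and gains information at most $\gamma_N/2$.

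In each later round, go to a point with standard deviation exactly $\epsilon$. To see that one exists, note that the current design $S$ has $\mathcal I(S)\le3\gamma_N/4$, by induction and (2). If $\sigma_S\le\epsilon$ held everywhere, every design $S'$ of at most $N$ points would satisfy

$$\mathcal I(S')\le\mathcal I(S\cup S')\le\tfrac34\gamma_N+\tfrac N2\log(1+\epsilon^2/\sigma^2).$$

The right side is strictly less than $\gamma_N$, a contradiction. Continuity and connectedness now provide the point.

Use the two rewards $\pm l\epsilon\sum_{j=1}^L\sin(v_j/\epsilon)$, duplicated if $K>2$. Whatever the posterior mean, the conditional expected regret of the round is at least

$$lL\epsilon\,\inf_{y\in\mathbb R}\big(\mathbb E|\sin(y+Z)|-|\mathbb E\sin(y+Z)|\big),\qquad Z\sim\mathcal N(0,1).$$

The expression in parentheses is positive, continuous and periodic in $y$, so its infimum is positive. Summing over at least $T/2$ rounds proves the claim. ∎
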